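# Robust Network Design: Cutset Inequalities, Static Routing, and Bounds Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider network design in undirected graphs with one type of capacity module, linear costs, and demands from an arbitrary compact uncertainty set. The known guarantees for static routing and for the cutset relaxation grow logarithmically with the number of nodes or terminals. We give a guarantee that depends on the traffic alone. If the total demand never exceeds $T\ge2$ modules, then there is an integer design with one fixed path per commodity whose cost is $O(\log T)$ times the value of the linear program formed by the robust cutset inequalities. The order of this bound is best possible. If linear functions can be optimized efficiently over the uncertainty set, a randomized algorithm attains the bound in expectation, in expected polynomial time.

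The proof also localizes Räcke's theorem on oblivious routing. For every $T\ge2$, every connected undirected network with capacities at least one has a static routing that carries all routable demands of total volume at most $T$ with congestion $O(\log T)$. For the $\Gamma$-model with continuous capacities and upward deviations of comparable size, affine routing loses at most a factor $O(\log 2\Gamma)$ against dynamic routing, and this order is again attained.

## 1 Introduction

A backbone network has to be dimensioned before its traffic is known. In robust network design the planner specifies a set of possible demand vectors and buys enough capacity modules to serve each of them [3]. With *dynamic* routing the flow may be chosen after the demand is revealed. With *static* routing every commodity is split over its paths in fixed proportions. Affine routing lies between the two [17].

Koster, Kutschka, and Raack [14] study static routing with integer capacities for the uncertainty set of Bertsimas and Sim [4], in which at most $\Gamma$ demands peak together. They introduce robust cutset inequalities and give conditions under which these define facets. In their experiments these inequalities close much of the root gap, and values of $\Gamma$ up to 5 already give very reliable networks. This suggests two questions. How much of the optimal cost can the cutset inequalities miss? And how much is lost by routing statically, in particular for small $\Gamma$?

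The known answers are stated in terms of the network size. The tree embeddings of Fakcharoenphol, Rao, and Talwar [8] bound both losses by $O(\log |V|)$, by an argument due to Gupta (see [9]). Räcke [18] obtains the same factor on every link simultaneously, and Hajiaghayi [12] has recently achieved it with spanning trees. Englert et al. [7] replace $|V|$ by the number of terminals. For a single demand vector, the cut condition is accurate up to the logarithm of the number of commodities [16]. Ramakanth and Modiano [19] treat sparse traffic on the special topologies of satellite networks. On the negative side, Goyal, Olver, and Shepherd [9] show that static routing can lose a factor $\Omega(\log|V|)$. Al-Najjar, Ben-Ameur, and Leguay [2] exclude constant-factor approximations for dynamic routing unless P = NP.

The general bounds do not take into account that a module is large compared with a demand. The instances of [14] have between 66 and 1044 commodities, but in each of them the entire traffic fits into 25 modules. Every node may be a terminal in some scenario, so a bound in the number of terminals does not exploit this.

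**Contributions of this paper** We consider undirected networks with one module type and linear costs. Suppose that every scenario has total demand at most $T\ge2$ modules.

- For every compact uncertainty set, integer capacities with single-path static routing cost at most $O(\log T)$ times the optimum of the cutset relaxation. Given efficient linear optimization over the uncertainty set, this yields a randomized $O(\log T)$-approximation for single-path, static, and dynamic routing at once (Theorem 4.3).
- In a connected network with capacities at least one, there is a static routing, depending on $T$, that serves all routable demands of volume at most $T$ with congestion $O(\log T)$ (Corollary 4.5).
- In the $\Gamma$-model with continuous capacities, affine routing is within $O(\log (2\Gamma\omega))$ of dynamic routing, where $\omega$ is the ratio of the largest to the smallest deviation. If the nominal demands vanish, the same holds for static routing, also with integer capacities (Corollary 4.6).

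The orders $\log T$ and, for equal deviations, $\log\Gamma$ cannot be improved, and the dependence on $\omega$ cannot be dropped. The bounds improve on the earlier ones whenever $T$ is subpolynomial in the number of terminals.

The main obstacle is that a hierarchical tree embedding pays a constant at every distance scale, even on a path. We use random priorities and radii as in [5, 8], but we assign nodes to long *paths* extracted from a fractional solution, in place of single centers. A node then pays only when its path changes. We show that this happens $O(\log T)$ times on average, however many scales there are. Buying a random sample at full capacity is an idea from [11]. Long paths and discounted lengths are used in a different way for low-stretch trees in [1, 12].

**Outline** Section 2 introduces the models. Section 3 constructs a routing inside a single weakly attached node set. Section 4 lifts the construction to the whole network and derives the bounds. Section 5 contains concluding remarks.

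## 2 Formulations for Robust Network Design

### 2.1 Modeling Alternatives

Let $G=(V,E)$ be an undirected connected graph in which one module on edge $e$ costs $\kappa_e\ge0$. Each commodity $k\in K$ has distinct ends $s^k,t^k$. The demand vector lies in a compact set $\mathcal D\subset\mathbb R_+^K$, and every commodity has positive demand in some scenario. For a vector $x$ and an index set $S$ we write $x(S)=\sum_{i\in S}x_i$. Logarithms are binary, and $O(\cdot)$ hides absolute constants only.

The static problem is

$$\min\Big\{\kappa^{\top}x:\ y^k\text{ is a unit }s^k\text{–}t^k\text{ flow},\ \ \sum_{k\in K}d^ky^k_e\le x_e\ \ \forall e\in E,\ d\in\mathcal D,\ \ x\in\mathbb Z_+^E\Big\},$$

where $y_e^k$ counts both directions of $e$. Its value is $\mathrm{OPT}_{\rm stat}$. Restricting each $y^k$ to one path gives $\mathrm{OPT}_{\rm path}$. Letting $y$ depend on $d$ gives $\mathrm{OPT}_{\rm dyn}$.

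**Cutset relaxation** For $S\subset V$, let $Q_S$ be the set of commodities with exactly one end in $S$, and let $d_0(S)=\max_{d\in\mathcal D}d(Q_S)$. The robust cutset inequalities of [14] are

$$x(\delta(S))\ge\lceil d_0(S)\rceil\qquad\forall S\subset V.\tag{1}$$

Let $\mathrm{OPT}_{\rm cut}$ be the minimum cost of a real vector $x\ge0$ satisfying (1). Then

$$\mathrm{OPT}_{\rm cut}\le\mathrm{OPT}_{\rm dyn}\le\mathrm{OPT}_{\rm stat}\le\mathrm{OPT}_{\rm path}.$$

Our construction uses only the following consequence of (1):

$$x(\delta(S))\ge1\qquad\text{whenever }Q_S\ne\emptyset.\tag{2}$$

### 2.2 Plans

Fix an integer $T\ge2$ and suppose for now that all edges have unit cost. A *plan* consists of an edge set $F$, called the *backbone*, and a finite list of maps $J:V\to2^E$. Put

$$H^k=F\cup\bigcup_J\big(J(s^k)\,\triangle\, J(t^k)\big),$$

where $\triangle$ is the symmetric difference. The plan is *feasible* if $H^k$ contains an $s^k$–$t^k$ path for every $k$. Its *cost* with respect to $x$ is

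$$T|F|+\sum_J\sum_{uv\in E}x_{uv}\,|J(u)\triangle J(v)|\;=\;T|F|+\sum_{e\in E}\sum_Jx(\delta(S_{J,e})),\tag{3}$$

where $S_{J,e}=\{v:e\in J(v)\}$.

Plans translate cutset inequalities into capacity constraints. If the total demand is at most $T$, then $T$ modules suffice on a backbone edge. Any other edge $e$ is used only by commodities that cross one of the cuts $\delta(S_{J,e})$.

## 3 Routing in a Single Cluster

Throughout this section all edges have unit cost and length, and $x\ge0$ satisfies (2). We write $B(v,r)$ for the set of nodes at distance at most $r$ from $v$. All distances and diameters are measured in $G$. Let $E[S]$ be the set of edges with both ends in $S$, and let $\deg(S)=\sum_{v\in S}x(\delta(\{v\}))$.

A *cluster* with center $a\in V$ and integer radius $R\ge1$ is a set $A\subseteq B(a,R)$ with

$$\deg(A)>8R\,x(\delta(A)).\tag{4}$$

We fix a cluster of smallest radius. Let $\mu(v)=\deg(\{v\})$ for $v\in A$ and $\mu(v)=0$ otherwise. Our aim is a plan of cost $O(\Lambda)$, where $\Lambda=\mu(A)\log T$, that allows us to shrink $A$ to its center.

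Set

$$q=32,\qquad\lambda=64q^3,\qquad r_i=q^i\quad(i\ge0).$$

Let $I$ be the least index with $2r_I\ge R$. Then $r_I\le qR$, so $r_I\,x(\delta(A))=O(\mu(A))$.

### 3.1 Trunks

A *trunk* is a path $\gamma$, possibly a single node, with a weight $w(\gamma)>0$ and a *rank* in $\{0,\dots,I-1,\infty\}$.

**Trunks of finite rank** Give each $e\in E[A]$ the residual capacity $x_e$, and give all other edges residual capacity zero. An edge is *open* if its residual capacity is positive, and *closed* otherwise. Open edges have *price* 1 and closed edges have price $\lambda$.

For $i=I-1,\dots,0$, phase $i$ repeats the following step as long as possible. Among all paths of price at most $\lambda r_i/2$ whose ends are at distance exactly $r_i$, take a cheapest one, $\gamma$. Let $f(\gamma)$ be the least residual capacity of its open edges, and subtract $f(\gamma)$ on these edges. Record $\gamma$ as a trunk of rank $i$ and weight $256q\lambda f(\gamma)$. Each step closes an edge, so the procedure terminates.

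Such a trunk has at most $\lambda r_i/2$ edges. At most $r_i/2$ of them were closed, so at least $r_i/2$ were open. All its nodes are within distance $r_i$ of its first node, since otherwise a prefix would have been chosen. Its diameter is therefore at most $2r_i$. Subpaths of a cheapest path are cheapest, so its nodes $\gamma_0,\gamma_1,\dots$ satisfy

$$|j-j'|\le\lambda\operatorname{dist}(\gamma_j,\gamma_{j'}).\tag{5}$$

**Trunks of infinite rank** These are single nodes. Each $e\in\delta(A)$ with $x_e>0$ contributes its end in $A$, with weight $32qx_e$. One further trunk is the center $a$, with weight $q\mu(A)/r_I$.

Write $r(\gamma)=r_{\min\{\operatorname{rank}\gamma,\,I\}}$. A trunk of finite rank consumes at least $f(\gamma)r(\gamma)/2$ units of residual capacity. Hence, summing over all trunks,

$$\sum_\gamma w(\gamma)\,r(\gamma)=O(\mu(A)).\tag{6}$$

For $v\in A$ and a *level* $i\ge0$, let $M_i(v)$ be the weight of the trunks of rank at least $i$ within distance $2r_i$ of $v$. Let $D_i(v)$ be the part of this weight that has rank exactly $i$. Put

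$$\theta_i(v)=\frac{\mu(B(v,r_i))}{r_i},\qquad Y_i(v)=\max\{M_i(v),\theta_i(v)\}.$$

We call $v$ *exposed* at level $i$ if $M_i(v)<q\,\theta_i(v)$. The first lemma shows that the capacity around an exposed node grows quickly. Its proof averages over level sets, as in region growing [15].

**Lemma 3.1.** *If $v$ is exposed at level $i$, then $i<I$ and $\mu(B(v,2r_i))\ge2q^3\mu(B(v,r_i))$.*

*Proof.* For $i\ge I$, the trunk at $a$ gives $M_i(v)\ge q\theta_i(v)$. Hence $i<I$. Write $r=r_i$ and consider the prices at the end of phase $i$. Let $h(u)$ be the least price of a path from $B(v,r)$ to $u$, and put

$$S_t=\{u\in A:h(u)\le t\}\qquad(0\le t\le\lambda r/2).$$

Because the phase has ended, a path of price at most $\lambda r/2$ never reaches distance $r$ from its first node. Thus $A\cap B(v,r)\subseteq S_t\subseteq B(v,2r-1)$. Since $2r<R$, the set $S_t$ is not a cluster of radius $2r$, and

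$$\mu(B(v,r))\le\deg(S_t)\le16r\,x(\delta(S_t)).$$

Let $\beta$ be the capacity of the edges of $\delta(A)$ whose end in $A$ lies in $B(v,2r)$. Let $\Phi$ be the sum of $f(\gamma)$ over the trunks extracted so far that meet $B(v,2r)$. Then $M_i(v)\ge32q(8\lambda\Phi+\beta)$.

Consider the edges of $E[A]$ inside $B(v,2r)$. The open ones have total capacity at most $\mu(B(v,2r))/2$. By (5), a trunk has at most $4\lambda r$ edges in this ball, so the closed ones have total capacity at most $4\lambda r\Phi$. An edge of $E[A]$ belongs to $\delta(S_t)$ for an interval of values $t$ no longer than its price. Averaging over $t$ gives

$$\mu(B(v,r))\le16r\Big(\frac{\mu(B(v,2r))}{\lambda r}+8\lambda\Phi+\beta\Big)\le\frac{16}{\lambda}\mu(B(v,2r))+\frac{rM_i(v)}{2q}.$$

The last term is less than $\mu(B(v,r))/2$, and $\lambda/32=2q^3$. □

If $v$ is exposed at level $i$, then $Y_i(v)\le q\theta_i(v)$ and $\theta_{i+1}(v)\ge2q^2\theta_i(v)$. We therefore have

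$$\begin{aligned}Y_{i+1}(v)&\ge2Y_i(v)&&\text{if $v$ is exposed at level $i$},\\ Y_i(v)=M_i(v)&\le Y_{i+1}(v)+D_i(v)&&\text{otherwise.}\end{aligned}\tag{7}$$

### 3.2 A Bounded Potential

By (7), the sequence $Y_i(v)$ decreases only when a nearby trunk drops out. We measure its variation with

$$\psi(y)=\int_0^y\min\{1,\ 1/t,\ T/t^2\}\,dt,\qquad\Delta_i(v)=|\psi(Y_{i+1}(v))-\psi(Y_i(v))|.$$

The function $\psi$ is increasing, concave, and bounded by $2+\ln T$.

Suppose $U\subseteq A$ has diameter at most $r_j$, and let $y=\mu(U)/r_j$. Then $Y_j(v)\ge y$ for all $v\in U$, so

$$\sum_{v\in U}\mu(v)\,\psi'(Y_j(v))\le r_j\,y\,\psi'(y)\le r_j.\tag{8}$$

**Lemma 3.2.** $\displaystyle\sum_{i\ge0}\sum_{v\in A}\mu(v)\Delta_i(v)=O(\Lambda)$.

*Proof.* By (7) and concavity,

$$\psi(Y_i(v))-\psi(Y_{i+1}(v))\le D_i(v)\,\psi'(Y_{i+1}(v)).$$

The nodes within distance $2r_i$ of a trunk $\gamma$ of rank $i$ form a set of diameter at most $6r_i\le r_{i+1}$. By (8), the trunk contributes at most $w(\gamma)r_{i+1}$ to the $\mu$-weighted sum of all decreases. This sum is thus $O(\mu(A))$ by (6). For each node, the increases exceed the decreases by at most $2+\ln T$. □

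Exposed nodes may have too few trunks nearby, so we supply substitutes. Suppose that $u\in A$ is exposed at level $i+1$, that $\mu(u)>0$, and that $\theta_{i+1}(u)\ge1/(4q)$. Then we create a *point* of rank $i$. This is the one-node path $u$ with weight $\mu(u)/r_i$. Points are not trunks and do not count in $M_i$.

Trunks and points together are called *candidates*. The candidates *of level $i$* are the trunks of rank at least $i$ and the points of rank exactly $i$. Let $n_i(v,r)$ be their weight within distance $r$ of $v$.

**Lemma 3.3.** *If $Y_i(v)\ge1/4$, then $n_i(v,3r_{i+1})\ge Y_i(v)$.*

*Proof.* This is clear if $Y_i(v)=M_i(v)$, so let $Y_i(v)=\theta_i(v)$. Every $u\in A\cap B(v,r_i)$ satisfies $\theta_{i+1}(u)\ge\theta_i(v)/q\ge1/(4q)$. If one such $u$ is not exposed at level $i+1$, then $M_{i+1}(u)\ge\theta_i(v)$, and the trunks counted there are within distance $3r_{i+1}$ of $v$. Otherwise the points of rank $i$ in $B(v,r_i)$ have total weight $\theta_i(v)$. □

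Let $b_i(v)$ be the weight of the set of candidates of level $i$ or $i+1$ within distance $6r_{i+2}$ of $v$. Define

$$\varepsilon_i(v)=\max\big\{0,\ \psi(b_i(v))-\psi(\min\{Y_i(v),Y_{i+1}(v)\})\big\}.$$

This quantity will bound the cost at level $i$ of one unit of capacity at $v$.

**Lemma 3.4.** $\displaystyle\sum_{i=0}^I\sum_{v\in A}\mu(v)\varepsilon_i(v)=O(\Lambda)$.

*Proof.* Among the candidates counted in $b_i(v)$, those of rank at least $i+3$ weigh at most $M_{i+3}(v)$. Let $b_i'(v)$ be the weight of the others. By concavity,

$$\varepsilon_i(v)\le\Delta_i(v)+\Delta_{i+1}(v)+\Delta_{i+2}(v)+b_i'(v)\,\psi'(Y_{i+3}(v)).$$

Lemma 3.2 covers the first three terms.

For the last term, fix $i$ and a candidate $\gamma$ of level $i$ or $i+1$ with rank at most $i+2$. The set $U$ of nodes of $A$ within distance $6r_{i+2}$ of $\gamma$ has diameter at most $14r_{i+2}\le r_{i+3}$. By (8), the contribution of $\gamma$ is at most

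$$w(\gamma)\,r_{i+3}\,y\,\psi'(y),\qquad y=\mu(U)/r_{i+3}.$$

A trunk occurs for at most three values of $i$, so all trunks together contribute $O(\mu(A))$ by (6).

Now let $\gamma$ be a point at $u$, of rank $j\in\{i,i+1\}$. Then $w(\gamma)r_{i+3}\le q^3\mu(u)$. Since $u$ is exposed at level $j+1$, Lemma 3.1 gives

$$Y_{i+3}(u)\ge y\ge2q^3\,\frac{r_{j+1}}{r_{i+3}}\,\theta_{j+1}(u)\ge2q\,\theta_{j+1}(u)\ge2Y_{j+1}(u).$$

Consequently

$$y\psi'(y)\le2\big(\psi(y)-\psi(y/2)\big)\le2\big(\Delta_{i+1}(u)+\Delta_{i+2}(u)\big).$$

By Lemma 3.2, the points contribute $O(\Lambda)$. □

### 3.3 Retiring Terminals

The potential controls ratios of weights only while these weights are bounded away from zero. We therefore stop routing a terminal once its surroundings carry little capacity.

Suppose $Y_{i+1}(z)<1/2$, and write $r=r_{i+1}$. Consider the $r/2$ sets $A\cap B(z,j)$ with $r/2\le j<r$. Their cuts are pairwise disjoint within $E[A]$, where their total capacity is at most $\mu(B(z,r))/2<r/4$. Within $\delta(A)$, each of these cuts has capacity at most $M_{i+1}(z)<1/2$. Hence one of the sets, which we call $S_z$, satisfies

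$$x(\delta(S_z))<1,\qquad\mu(S_z)\le r_{i+1}.\tag{9}$$

By (2), no commodity has exactly one end in $S_z$.

Draw $\tau$ uniformly from $[1/4,1/2]$. Let $X_0$ be the set of *terminals*, that is, the ends of commodities that lie in $A$. For $i=0,\dots,I-1$, proceed as follows.

1. As long as some $z\in X_i$ with $Y_{i+1}(z)<\tau$ lies in none of the sets chosen at level $i$, make $z$ a *hub* of level $i$ and choose $S_z$. Let $U_z$ be $S_z$ without the sets chosen before it at this level.
2. Let $Z_i$ be the set of hubs of level $i$, and put $X_{i+1}=X_i\setminus\bigcup_{z\in Z_i}U_z$.

At level $I$ the only hub is $a$, with $U_a=A$. If $z$ is a hub of level $i$, the terminals in $X_i\cap U_z$ *retire* at $z$.

If both ends of a commodity lie in $A$, they retire at the same hub and level. If only one end lies in $A$, it retires at $a$ at level $I$. Moreover,

$$Y_i(v)\ge\tau\ge1/4\qquad\text{for all }v\in X_i.\tag{10}$$

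For $i=0$ this follows from $\theta_0(v)\ge\mu(v)\ge1$. For $i>0$ it holds by construction.

**Lemma 3.5.** $\displaystyle\mathbb E\sum_{i<I}r_i|Z_i|=O(\mu(A))$.

*Proof.* Fix $i$. We partition $A$ into groups, independently of $\tau$. Repeatedly take a remaining node $g$ with the largest value $D_i(g)$, and let its group consist of all remaining nodes within distance $6r_i$ of $g$. A trunk of rank $i$ is counted in $D_i(g)$ for at most one representative $g$. Hubs of level $i$ are more than $r_{i+1}/2=16r_i$ apart, so a group contains at most one of them.

Let $m$ be the maximum of $M_i-D_i$ over the group of $g$, and suppose this group contains a hub $z$. The trunks counted in $m$ have rank above $i$ and are within distance $14r_i$ of $z$. Hence $m\le M_{i+1}(z)<\tau$. Since $Y_i(z)\ge\tau>Y_{i+1}(z)$, the node $z$ is not exposed at level $i$, by (7). Thus

$$m<\tau\le M_i(z)\le m+D_i(g).$$

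The probability that $\tau\in(m,m+D_i(g)]$ is at most $4D_i(g)$. So $\mathbb E|Z_i|$ is at most four times the weight of the trunks of rank $i$, and (6) applies. □

### 3.4 Labels and the Backbone

All random choices from now on are independent of each other and of $\tau$. Each candidate $\gamma$ receives an exponentially distributed *clock* with rate $w(\gamma)$. It is *early* if its clock is at most $1/T$, which has probability at most $w(\gamma)/T$. The *label* of a nonempty set of candidates is the symbol $*$ if the set has an early member. Otherwise it is the member with the smallest clock.

Let $\mathcal A\subseteq\mathcal B$ be sets of candidates with weights $\beta\ge\alpha\ge1/4$. If their labels agree, then every set between them has the same label. The labels differ exactly when $\mathcal A$ has no early member and does not contain the smallest clock of $\mathcal B$. This has probability

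$$e^{-\alpha/T}-\frac\alpha\beta e^{-\beta/T}\le\int_\alpha^\beta\frac1y\Big(1+\frac yT\Big)e^{-y/T}dy\le4\big(\psi(\beta)-\psi(\alpha)\big).\tag{11}$$

The first inequality follows by differentiating in $\beta$. The second uses $(1+t)e^{-t}\le\min\{1,1/t\}$ and $y\ge1/4$.

Draw $\varrho_i$ uniformly from the integers in $(4r_{i+1},5r_{i+1}]$. Call $v\in A$ *near* $X_i$ if $\operatorname{dist}(v,X_i)\le r_i$. For such a node, (10) and Lemma 3.3, applied to the nearby terminal and to $v$, give

$$n_i(v,4r_{i+1})\ge\max\{1/4,\ Y_i(v)\}.\tag{12}$$

We let $L_i(v)$ be the label of the set of candidates of level $i$ within distance $\varrho_i$ of $v$.

**Lemma 3.6.** *Fix $\tau$ and $i\le I$.*

*(a) If $j\in\{i,i+1\}$, $j\le I$, and $u,v$ are adjacent nodes near $X_j$, then $\Pr[L_j(u)\ne L_j(v)]\le8\varepsilon_i(v)/r_i$.*

*(b) If $i<I$ and $v$ is near both $X_i$ and $X_{i+1}$, then $\Pr[L_i(v)\ne L_{i+1}(v)]\le8\varepsilon_i(v)$.*

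*Proof.* (a) Condition on $\varrho_j=\varrho$. The sets defining the two labels lie between the sets of candidates of level $j$ within distances $\varrho-1$ and $\varrho+1$ of $v$. By (11), the labels differ with probability at most

$$4\psi(n_j(v,\varrho+1))-4\psi(n_j(v,\varrho-1)).$$

The sum of these terms over the $r_{j+1}\ge r_i$ values of $\varrho$ telescopes. By (12) it is at most $8\big(\psi(b_i(v))-\psi(Y_j(v))\big)\le8\varepsilon_i(v)$.

(b) Let $\mathcal B$ be the set counted in $b_i(v)$. By (11) and (12), each of the two labels differs from that of $\mathcal B$ with probability at most $4\varepsilon_i(v)$. □

We now build the backbone. Let $c=6\lambda q^2$. Initially $F$ consists of the edges of all early trunks. Then we perform rounds $j=0,\dots,I$. In round $j$, as long as two early candidates of rank at least $j$ are at distance at most $4cr_j$ and lie in different components of $(V,F)$, we add a shortest path between them.

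**Lemma 3.7.** $T\cdot\mathbb E|F|=O(\Lambda)$.

*Proof.* By (6), the early trunks have expected total length $O(\mu(A)/T)$. All candidates together have weight $O(\mu(A))$. Round 0 adds at most one path of constant length per early candidate, so it also contributes $O(\mu(A)/T)$.

Call a candidate of rank at least $j$ *leading* at level $j$ if it is early and has the smallest clock among the candidates of rank at least $j$ within distance $4cr_j$ of it. After round $j$, consider a component that contains early candidates of rank at least $j$. The one with the smallest clock is leading. Hence round $j+1$ adds at most one path, of length $O(r_j)$, per candidate that is leading at level $j$. It remains to bound

$$T\sum_\gamma\ \sum_{j\le\min\{\operatorname{rank}\gamma,\,I\}}r_j\Pr[\gamma\text{ is leading at level }j].$$

For a trunk the probability is at most $w(\gamma)/T$, so trunks contribute $O(\mu(A))$ by (6).

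Let $\gamma$ be a point at $u$ of rank $i$, and put $\varphi(y)=\min\{1,T/y\}$. If $Y_j(u)>T$, then by Lemma 3.3 the point has to beat candidates of total weight at least $Y_j(u)$. In all cases the probability is therefore at most $w(\gamma)\varphi(Y_j(u))/T$. The point contributes at most

$$\mu(u)\sum_{j\le i}q^{j-i}\varphi(Y_j(u)).$$

Since $|\varphi'|\le\psi'$, we have

$$\varphi(Y_j(u))\le\varphi(Y_{i+1}(u))+\sum_{l=j}^i\Delta_l(u).$$

The node $u$ is exposed at level $i+1$, and $y=Y_{i+1}(u)\ge1/(4q)$. Thus (7) gives

$$\Delta_{i+1}(u)\ge y\,\psi'(2y)=\min\{y,\ 1/2,\ T/(4y)\}\ge\varphi(y)/(4q).$$

The contribution of the point is consequently

$$O\Big(\mu(u)\Big(\Delta_{i+1}(u)+\sum_{l\le i}q^{l-i}\Delta_l(u)\Big)\Big).$$

Summing over $i$ and $u$ and using Lemma 3.2 completes the proof. □

### 3.5 The Plan

For a candidate $\gamma=(\gamma_0,\dots,\gamma_m)$ define

$$\operatorname{pos}_\gamma(v)=\min\Big\{m,\ \min_j\big(j+\lambda\operatorname{dist}(v,\gamma_j)\big)\Big\}.$$

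This is the standard Lipschitz extension of the index. It changes by at most $\lambda$ along an edge, and $\operatorname{pos}_\gamma(\gamma_j)=j$ by (5).

Every label of $v$ determines a *station* of $v$. If $L_i(v)=\gamma$, the station is the node of $\gamma$ with index $\operatorname{pos}_\gamma(v)$. It does not depend on $i$ and is within distance $(1+\lambda)\operatorname{dist}(v,\gamma)$ of $v$. If $L_i(v)=*$, the station is a node nearest to $v$ on an early candidate of level $i$. We also allow a hub $z$ as a label. It is treated as a one-node path different from all candidates, with station $z$.

**Transfers** Draw $\xi_i$ and $\zeta_i$ uniformly from $\{0,\dots,r_i-1\}$. At level $i$, the *gate* of $v$ on a path $\gamma$ is the node whose index is largest among those that are at most $\operatorname{pos}_\gamma(v)$ and congruent to $\xi_i$ modulo $r_i$. If there is no such index, the gate is $\gamma_0$.

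The *transfer* of $v$ at level $i$ leads from $L_i(v)$ to a second label, which is $L_{i+1}(v)$ or a hub $z$ of level $i$ with $v\in U_z$. If the two labels are equal, the transfer is empty. Otherwise it is the set of edges used an odd number of times by the following walk.

- If neither label is $*$, go along the first path from its station to its gate, take a shortest path to the second gate, and continue along the second path to its station.
- If one label is $*$, go along the other path from its station to its gate. Then take a shortest path to a nearest early candidate of rank at least $i$.

Ties are broken by a fixed rule that does not depend on $v$.

We say that an edge set *joins* $u$ and $u'$ *modulo $F$* if its symmetric difference with some subset of $F$ has exactly $\{u\}\triangle\{u'\}$ as its set of odd-degree nodes. In that case the edge set together with $F$ contains a $u$–$u'$ path.

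**Lemma 3.8.** *A transfer at level $i$ has $O(r_i)$ edges and joins its two stations modulo $F$. If two adjacent nodes have the same pair of labels, the symmetric difference of their transfers has expected size $O(1)$ over the choice of $\xi_i$.*

*Proof.* All stations and gates involved are within distance $5(1+\lambda)r_{i+2}+r_i\le cr_i$ of $v$. This gives the size bound. The second claim is clear if no label is $*$.

If both labels are $*$, the two stations lie on early candidates of rank at least $i$ at distance at most $2cr_i$. If exactly one label is $*$, its station and the end of the walk lie on such candidates, and both are within distance $2cr_i$ of the gate. In either case round $i$ has connected the two candidates in $F$.

For adjacent nodes, the gates on a common path differ with probability at most $\lambda/r_i$. If all gates agree, the transfers differ in at most $2\lambda$ edges. Otherwise they differ in $O(r_i)$ edges. □

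The plan consists of $F$ and the following maps. Each takes the value $\emptyset$ at all nodes not mentioned.

- For $v\in X_0$, the set $J_{\rm in}(v)$ is a shortest path from $v$ to the station of $L_0(v)$.
- For $i<I$ and $v\in A$ with $\operatorname{dist}(v,X_{i+1})\le\zeta_i$, the set $J_i(v)$ is the transfer from $L_i(v)$ to $L_{i+1}(v)$.
- For a hub $z$ of level $i\le I$ and $v\in U_z$ with $\operatorname{dist}(v,X_i)\le\zeta_i$, the set $J_i'(v)$ is the transfer from $L_i(v)$ to $z$.

**Proposition 3.9.** *This plan has expected cost $O(\deg(A)\log T)$. If both ends of commodity $k$ lie in $A$, they are connected in $H^k$. If exactly one end lies in $A$, it is connected to $a$ in $H^k$.*

*Proof.* Suppose that terminal $v$ retires at hub $z$ of level $i$. By Lemma 3.8, the set

$$J_{\rm in}(v)\,\triangle\, J_0(v)\,\triangle\cdots\triangle\, J_{i-1}(v)\,\triangle\, J_i'(v)$$

joins $v$ and $z$ modulo $F$. If both ends of $k$ lie in $A$, they have the same $z$ and $i$. The symmetric difference of their two sets is then contained in $H^k$ and joins them modulo $F$. If only one end lies in $A$, then $z=a$, and all maps are empty at the other end. This proves the connectivity claims.

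We turn to the cost. The map $J_{\rm in}$ costs $O(\mu(A))$, because its values have constant size. Over all other maps, the edges of $\delta(A)$ cost $O(\sum_{i\le I} r_i\,x(\delta(A)))=O(\mu(A))$. Now fix $\tau$ and let $uv\in E[A]$.

Consider $J_i$. Both values are empty unless $u$ and $v$ are within distance $r_i$ of $X_{i+1}$, so assume that they are. There are three cases.

1. The label pairs of $u$ and $v$ differ. By Lemma 3.6(a) this has probability $O(\varepsilon_i(v)/r_i)$, and the values differ in $O(r_i)$ edges.
2. The pairs agree and $L_i(v)=L_{i+1}(v)$. Then both values are empty.
3. The pairs agree and $L_i(v)\ne L_{i+1}(v)$. By Lemma 3.6(b) this has probability $O(\varepsilon_i(v))$. Given the labels, the threshold $\zeta_i$ separates $u$ from $v$ with probability at most $1/r_i$. By Lemma 3.8, the conditional expected difference is $O(1)$.

Hence $\mathbb E|J_i(u)\triangle J_i(v)|=O(\varepsilon_i(v))$.

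Consider $J_i'$. If $u$ and $v$ lie in the same set $U_z$, the same argument gives an expected difference of $O(1+\varepsilon_i(v))$. Any other edge of $E[A]$ that meets a set $U_z$ of level $i<I$ belongs to one of the cuts $\delta(S_{z'})$, $z'\in Z_i$, and has difference $O(r_i)$. Apart from the terms $\varepsilon_i(v)$, the cost of $J_i'$ on $E[A]$ is therefore $O(r_i|Z_i|)$ for $i<I$, by (9), and $O(\mu(A))$ for $i=I$.

Lemmas 3.4, 3.5, and 3.7 now bound the total expected cost by $O(\Lambda)$. □

## 4 Bounds for the Whole Network

### 4.1 Lifting

**Lemma 4.1.** *Let all edges have unit cost, let $x$ satisfy (2), and let its entries be multiples of $1/|E|$. Then there is a random feasible plan of expected cost $O(x(E)\log T)$.*

*Proof.* We use induction on the integer $|E|\,x(E)$. Without commodities, the empty plan is feasible. Otherwise $x\ne0$, and any component of positive capacity is a cluster. Let $A$ be a cluster of smallest radius $R$, with center $a$. Let $\pi$ map the nodes of $A$ to $a$ and fix all other nodes.

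Define $x'$ as follows. First set the capacity on $E[A]$ to zero. Then, for each $uv\in\delta(A)$ with $u\in A$, add $x_{uv}$ along a shortest $u$–$a$ path. In this way each edge $uv$ is replaced by a $\pi(u)$–$\pi(v)$ walk of capacity $x_{uv}$, which is empty for $uv\in E[A]$. Therefore

$$x(\delta(\pi^{-1}(S)))\le x'(\delta(S))\qquad\forall S\subset V.\tag{13}$$

Move the ends of all commodities by $\pi$, and discard those whose ends coincide. By (13), the new instance satisfies (2). By (4),

$$x(E)-x'(E)\ge\tfrac12\deg(A)-\big(R+\tfrac12\big)x(\delta(A))\ge\tfrac14\deg(A).$$

Take a feasible plan for the new instance and replace each of its maps $J$ by $J\circ\pi$. By (3) and (13), the resulting cost with respect to $x$ is at most the former cost with respect to $x'$. Adding the backbone and the maps of Proposition 3.9 gives a feasible plan for the original instance. The additional expected cost is $O((x(E)-x'(E))\log T)$, and these terms telescope. □

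**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge0$, let $T\ge2$ be an integer, and let $x\ge0$ satisfy (2). Then there are $s^k$–$t^k$ paths $P^k$, a set $F\subseteq E$, and lists $\mathcal S_e$ of node sets for $e\notin F$, such that*

*(a) if $e\in P^k\setminus F$, then $k\in Q_S$ for some $S\in\mathcal S_e$;*

*(b)* $\displaystyle T\kappa(F)+\sum_{e\notin F}\kappa_e\sum_{S\in\mathcal S_e}\min\{T,x(\delta(S))\}\le C\log T\cdot\kappa^\top x.$

*For rational data they can be found in expected time polynomial in the input size and $T$.*

*Proof.* Let $W=\kappa^\top x$. If $W=0$, let $F$ be the support of $x$ and route inside it.

Otherwise delete all edges with $\kappa_e>2W$ and give them empty lists. Their total capacity is less than $1/2$. On the remaining edges put $\bar x_e=\min\{T,2x_e\}$. If $Q_S\ne\emptyset$, then (2) implies

$$\bar x(\delta(S))\ge\min\{T,x(\delta(S))\}\ge1.\tag{14}$$

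Let $\eta=W/(T|E|)$. Subdivide each remaining edge $e$ into $1+\lfloor\kappa_e/\eta\rfloor$ pieces of unit cost and capacity $\bar x_e$, and let $E'$ be the set of pieces. Round the capacities up to multiples of $1/|E'|$. The total capacity is then at most $2W/\eta+T|E|+1\le4W/\eta$. A cut in the subdivided graph has at least the $\bar x$-capacity of the cut it induces on $V$, so (2) holds. Lemma 4.1, whose proof does not need a connected graph, gives a feasible plan of cost $O((W/\eta)\log T)$.

Let $P^k$ be a simple $s^k$–$t^k$ path in $H^k$. It uses all pieces of an edge or none. By (3), the cost of the plan is at least a sum of charges: $T$ for each backbone piece, and the total capacity of the cuts $\delta(S_{J,e'})$ for each other piece $e'$.

For each edge $e$, select a piece $e'$ of least charge. If $e'$ is a backbone piece, put $e$ into $F$. Otherwise let $\mathcal S_e$ list those sets $S_{J,e'}\cap V$ that separate a commodity. Then (a) holds. Since $e$ has at least $\kappa_e/\eta$ pieces, (14) shows that the left side of (b) is at most $\eta$ times the cost of the plan.

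The subdivided graph has size polynomial in $|V|$, $|E|$, and $T$, and so is the number of shrinking steps. A cluster of smallest radius is found by maximizing $\deg(S)-8Rx(\delta(S))$ over $S\subseteq B(a,R)$ for all $a$ and $R$, which is a minimum cut problem. The other steps are shortest path computations and comparisons. Clocks and $\tau$ enter only through comparisons and can be generated bit by bit. We repeat the construction until its cost is at most twice the bound on its expectation. □

### 4.2 Integer Capacities

We state the main result in a slightly stronger, normalized form. Let $\nu=\min_k\lceil\max_{d\in\mathcal D}d^k\rceil$. Since $\nu\ge1$, its hypothesis holds in particular if the total demand never exceeds $T$ modules.

**Theorem 4.3.** *Let $T\ge2$ be an integer with $d(K)\le\nu T$ for all $d\in\mathcal D$. Then*

$$\mathrm{OPT}_{\rm path}\le C\log T\cdot\mathrm{OPT}_{\rm cut}.$$

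*If the data are rational and linear functions can be maximized over $\mathcal D$ in polynomial time, then an integer single-path design of expected cost $O(\log T)\cdot\mathrm{OPT}_{\rm cut}$ can be computed in expected polynomial time.*

*Proof.* Let $x$ satisfy (1). Then $x/\nu$ satisfies (2), and we apply Theorem 4.2 to it. Install $\nu T$ modules on each edge of $F$, and $\sum_{S\in\mathcal S_e}\lceil d_0(S)\rceil$ modules on each other edge $e$. By (a), these capacities carry every $d\in\mathcal D$ along the paths $P^k$. Since

$$\lceil d_0(S)\rceil\le\nu\min\{T,\ x(\delta(S))/\nu\},$$

part (b) bounds their cost by $C\log T\cdot\kappa^\top x$.

For the algorithm, first let $T\le|V|$. We use rounding as a separation routine, as in [6]. For a budget $W$, run the ellipsoid method [10] on the system formed by (1), $0\le x\le\nu T$, and $\kappa^\top x\le W$. The upper bounds do not change the optimum.

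At a query point $x$, test the bounds and the budget, and test (2) for $x/\nu$ by minimum cuts. If these tests pass, apply Theorem 4.2 and test (1) for the listed sets. A failed test gives a violated inequality of the system. If no test fails, the argument above yields a design of cost at most $CW\log T$, because it uses no other inequalities. If the ellipsoid method ends without a design, the system is infeasible and $W<\mathrm{OPT}_{\rm cut}$.

The value $\mathrm{OPT}_{\rm cut}$ is zero or at least the smallest positive edge cost. We therefore try $W=0$, and then keep doubling $W$, starting from that cost. We succeed with some $W\le2\,\mathrm{OPT}_{\rm cut}$.

If $T>|V|$, the known tree argument suffices. By [8], one can sample a weighted tree on $V$ whose distances dominate the $\kappa$-distances and exceed them by a factor $O(\log|V|)$ in expectation (see also [9, Appendix A]). For each tree edge with shore $S$, install $\lceil d_0(S)\rceil$ modules along a cheapest path between its ends. Route along the tree and remove cycles. For any $x$ satisfying (1), the cost is at most $\sum_{uv\in E}x_{uv}\operatorname{dist}_{\rm tree}(u,v)$, whose expectation is $O(\log|V|)\,\kappa^\top x$. □

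### 4.3 Oblivious Routing and Γ-uncertainty

Theorem 4.2 holds for every cost vector. As in [2, 18], it therefore gives a bound on every single link.

**Corollary 4.4.** *Let $p=\min_k\max_{d\in\mathcal D}d^k$, and let $T\ge2$ be an integer with $d(K)\le pT$ for all $d\in\mathcal D$. If a real vector $x\ge0$ satisfies $x(\delta(S))\ge d_0(S)$ for all $S$, then the capacities $C\log T\cdot x$ admit a static routing of $\mathcal D$.*

*Proof.* The set $\mathcal U$ of real capacity vectors that admit a static routing is closed, convex, and closed upwards. If it does not contain $C\log T\cdot x$, there is $\kappa\ge0$ with $\kappa^\top u>C\log T\cdot\kappa^\top x$ for all $u\in\mathcal U$.

Apply Theorem 4.2 to $\kappa$ and $x/p$. Put $u_e=pT$ on $F$ and $u_e=\sum_{S\in\mathcal S_e}d_0(S)$ elsewhere. Then $u\in\mathcal U$ by (a), and $\kappa^\top u\le C\log T\cdot\kappa^\top x$ by (b), a contradiction. □

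**Corollary 4.5.** *Let $G$ be a connected undirected network with capacities $x_e\ge1$, and let $T\ge2$ be an integer. There is one unit flow for each pair of nodes such that every demand that is routable within $x$ and has total volume at most $T$ is carried with congestion at most $C\log T$.*

*Proof.* Apply Corollary 4.4 to the set of these demands. One unit between any two nodes is routable, so $p\ge1$. □

In the $\Gamma$-model with upward deviations [14], the uncertainty set is

$$\mathcal D=\Big\{d:\ d^k=\bar d^k+\sigma^k\hat d^k,\ \ \sigma\in[0,1]^K,\ \ \sum_k\sigma^k\le\Gamma\Big\},$$

where $\bar d\ge0$, $\hat d>0$, and $\Gamma\ge1$ is an integer. Let $\omega=\max_k\hat d^k/\min_k\hat d^k$. A routing is *affine* if the nonnegative flow of each commodity in each direction of each edge is an affine function of $d$.

**Corollary 4.6.** *In the $\Gamma$-model, suppose that real capacities $x$ admit a dynamic routing. Then the capacities $O(\log(2\Gamma\omega))\cdot x$ admit an affine routing. If $\bar d=0$, this routing can be chosen static, and moreover $\mathrm{OPT}_{\rm path}=O(\log(2\Gamma\omega))\cdot\mathrm{OPT}_{\rm cut}$.*

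*Proof.* The set $\mathcal D-\bar d$ and the vector $x$ satisfy the hypotheses of Corollary 4.4 with $T=\max\{2,\lceil\Gamma\omega\rceil\}$. Let $y$ be the resulting static routing, and let $\bar f$ route $\bar d$ within $x$. Then $\bar f^k+(d^k-\bar d^k)y^k$ is an affine routing within $(1+C\log T)x$. If $\bar d=0$, take $\bar f=0$. In that case Theorem 4.3 applies with the same $T$. □

### 4.4 Tightness

The matching lower bound is due to Goyal, Olver, and Shepherd [9, Theorem 1]. Their instance has $n$ sources and one sink, and its uncertainty set is the $\Gamma$-model with $\bar d=0$, $\hat d\equiv1$, and $\Gamma=n/\log n$. It has a dynamic solution of cost $O(n)$ with capacities $1$ and $1/\log n$. Every static solution costs $\Omega(n\log n)$, even with continuous capacities.

Take $n=2^{2^j}$ and multiply demands and capacities by $\log n$. The dynamic solution becomes integral, and the largest total demand becomes $n$. Hence the order $\log T$ in Theorem 4.3 and in Corollaries 4.4 and 4.5 is best possible.

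Affine routing gains at most a factor 2 on this instance. To see this, use the unscaled version and let $f$ be an affine routing. The coefficient vector $g^k$ of $d^k$ in $f^k$ is a signed unit flow. Nonnegativity of $f$ implies that $f^k(0)$ dominates the negative part of $g^k$, and that $f^k(d)$ dominates its positive part whenever $d^k=1$. At a vertex $d$ of $\mathcal D$, the static routing given by the flows $g^k$ thus needs at most the load of $f(0)$ plus that of $f(d)$. So the order $\log\Gamma$ in Corollary 4.6 is attained for $\omega=1$.

Finally, the volume of a scenario cannot be replaced by its number of nonzero demands. The example is a variant of the diamond graphs of [13].

**Proposition 4.7.** *For every $\Gamma$ there is an instance of the $\Gamma$-model with $\bar d=0$ and $\mathrm{OPT}_{\rm stat}\ge\frac\Gamma{16}\,\mathrm{OPT}_{\rm dyn}$.*

*Proof.* Let $b=2\Gamma$ and $h=\Gamma-1$. Let $G_0$ be a single edge, and obtain $G_{j+1}$ from $G_j$ by replacing each edge by $b$ parallel paths of length two. Take $G=G_h$ with unit costs. For each $j\le h$ and each edge of $G_j$, introduce a commodity of depth $j$ between its ends, with deviation $b^{h-j}$.

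The subgraph that has replaced such an edge carries this deviation with load 1. For $j<h$ it consists of $b$ parallel branches. If at most $\Gamma$ commodities are active, at least half of these branches contain no active commodity of greater depth. Route each active commodity evenly over such branches, or over its own edge if $j=h$. The edge sets used are disjoint and have load at most 2. By convexity, $\mathrm{OPT}_{\rm dyn}\le2|E|$.

For a static routing $y$, let $m_j(e)$ be the maximum of $y_e^k$ over the commodities of depth $j$. One commodity of each depth may be active, so $x_e\ge\sum_jb^{h-j}m_j(e)$.

The graph $G_j$ has at least $(2b)^j/2$ nodes, and their mutual distances in $G$ are at least $2^{h-j}$. For each such node $v$ and each integer $0\le i<2^{h-j}/2$, the cut $\delta(B(v,i))$ separates a commodity of depth $j$. Every edge lies in at most two of these cuts. Therefore

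$$b^{h-j}\,m_j(E)\ge b^{h-j}\,(2b)^j\,2^{h-j}/8=|E|/8.$$

Summing over the $\Gamma$ depths gives $\mathrm{OPT}_{\rm stat}\ge\Gamma|E|/8$. □

## 5 Concluding Remarks

In undirected networks with one module type and linear costs, the robust cutset inequalities determine the optimal cost up to a factor logarithmic in the traffic volume. The same factor covers integer capacities, static routing, and single paths together, for any compact uncertainty set and any network size.

The constant in our proof is very large. The result shows which parameter governs the worst case, but it does not account numerically for the small gaps observed in [14]. Our routing also depends on $T$. We do not know whether a single routing achieves the bound of Corollary 4.5 for all $T$ simultaneously.
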